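# Exchanging Predictions Is the Optimal Form of Modular Multiview Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative learning can be fit in a modular way: each data view has its own learner, and the learners pass their predictions to one another. We ask whether they could do better by passing anything else, such as embeddings, coefficients or gradients. Suppose that $n$ samples belong to latent classes, and that the views are conditionally independent given the classes but otherwise arbitrary. For any fixed number of rounds, exchanging predicted class probabilities is asymptotically as accurate as every procedure that exchanges $o(n\log n)$ bits. The exchange needs $O(n)$ bits and an arbitrarily small fraction of extra class labels, and the order $n\log n$ cannot be improved. When the single-view learning curves have regular limits, a recursion in these curves gives the optimal risk at every round. In the Gaussian latent factor model, with arbitrary priors on the loadings and noise covariances, the conclusion holds up to $o(n^2)$ bits.

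## 1 Introduction

Biomedical studies often measure several sets of features, or "views", on the same subjects. Early fusion pools the features before fitting a model. Late fusion fits each view separately and then combines the predictions. Ding, Li, Narasimhan and Tibshirani (2021) proposed *cooperative learning*, which links the two through an agreement penalty. In their one-at-a-time algorithm, each view is refit to a response that has been adjusted by the current predictions of the other views. Each view can therefore use whatever learner suits it.

As an example, consider a study with images and gene expression, analyzed by a neural network and a sparse regression respectively. The network learns much more than one prediction per patient. Would the regression benefit from seeing its hidden layers or its weights? How accurate can such a division of labor be, and what does each further round add?

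The theory of Ding et al. shows that a small agreement penalty reduces prediction error when each view has a single Gaussian feature. It does not address the modular algorithm with high-dimensional or nonlinear views.

In this paper we compare the exchange of predictions with all modular procedures having the same rounds, with no limit on their computation. We prove that it is asymptotically optimal, without specifying a model for any view. We also determine its risk. The reason for optimality is the symmetry among samples: a message of $o(n\log n)$ bits carries almost no information about the latent classes beyond the sender's predictions for individual samples.

Section 2 gives the algorithm and the results, and relates them to early and late fusion and to previous work. Section 3 is a discussion. The proofs are in the appendix.

## 2 Cooperative learning with arbitrary views

### 2.1 Modular procedures

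Sample $i$ has a latent class $U_i\in\{1,\dots,q\}$ and an observed response $y_i$. The response takes finitely many values, one of which may be "missing". The pairs $(U_i,y_i)$ are i.i.d. from a fixed law under which every class has positive probability. The views are $X_1,\dots,X_M$.

**Assumption A.** Given $U=(U_1,\dots,U_n)$, the objects $y,X_1,\dots,X_M$ are independent. The law of each $(U,X_m)$ is invariant under permutations of the samples.

For instance, draw parameters $\theta_m$ independently from any priors, and draw row $i$ of $X_m$ from any law $P_{\theta_m}(\cdot\mid U_i)$. The parameter may be a sparse vector or the weights of a network. Its dimension and prior may depend on $n$ in any way.

Fix a *schedule* $A_1,\dots,A_T\subseteq\{1,\dots,M\}$. In round $t$ of a *modular procedure*, each view $m\in A_t$ broadcasts a message computed from $X_m$, $y$ and the messages of earlier rounds. The final predictions $a_1,\dots,a_n$ are computed from $y$ and all the messages. The risk is

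$$
\frac1n\sum_{i=1}^n {\rm E}\,\ell(a_i,U_i,y_i), \tag{1}
$$

where $\ell$ is a loss with values in $[0,1]$ for which Bayes actions exist. A loss supported on the samples with missing response gives test error.

Let $R_n^*(B)$ be the infimum of (1) over modular procedures that send at most $B$ bits in total. Randomization does not lower this value, because the best random seed can be fixed.

### 2.2 One-at-a-time algorithm

The following is a Bayesian form of the algorithm of Ding et al. It allows several views to be updated in the same round.

**Algorithm 1.** *Cooperative learning by exchange of predictions.*

For $t=1,\dots,T$ and each $m\in A_t$:

1. Reveal the class of each sample independently with a small probability $s_{t,m}$.
2. Compute the posterior class probabilities of every sample, given $X_m$, $y$, the messages of earlier rounds and these revealed classes.
3. Broadcast the revealed classes and the probabilities, rounded to a fixed precision.

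Finally, repeat these steps once for a view with no features. For each sample, take the Bayes action given its response and the entries broadcast for it.

**Theorem 1.** *Let Assumption A hold and let $\delta>0$. The rates and precisions in Algorithm 1 can be chosen so that the rates sum to at most $\delta$, at most $Cn$ bits are sent, and for every sequence $B_n=o(n\log n)$,*

$$
\text{risk of Algorithm 1}\ \le\ R_n^*(B_n)+\delta+o(1).
$$

*The constant $C$ depends only on $q,M,T$ and $\delta$.*

**Remark A.** Suppose that $y_i=U_i$ with probability $\alpha$, independently of $U_i$, and that $y_i$ is missing otherwise. We call this *classification with label rate $\alpha$*. Theorem 1 then says that exchanging predictions at label rate $\alpha+\delta$ comes within $\delta$ of every competitor at rate $\alpha$.

### 2.3 The optimal risk

A *channel* $W$ produces a random observation from the class of one sample. We identify it with the law of the resulting posterior class probabilities, and use the topology of weak convergence. Write $W\otimes W'$ for two conditionally independent observations. This operation is continuous, as are the Bayes risk and the conditional entropy $H(W)$ of the class given the observation.

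Suppose that view $m$ receives side information $S=(S_1,\dots,S_n)$ through $W$. Given $U$, the $S_i$ are independent of each other and of $X_m$. The leave-one-out predictions are

$$
e_i(S)={\rm P}\big(U_i=\cdot\mid X_m,\ (S_j)_{j\ne i}\big).
$$

The *learning curve* $\Phi_m(W)$ is the limiting channel from $U_i$ to $e_i(S)$. It is a property of view $m$ alone.

Let $W_0$ be the channel from $U_i$ to $y_i$, and let each $W_m^0$ be uninformative. Define

$$
V_m^t=W_0\otimes\bigotimes_{l\neq m}W_l^{t-1},\qquad
W_m^t=\begin{cases}\Phi_m(V_m^t),& m\in A_t,\\ W_m^{t-1},& m\notin A_t.\end{cases} \tag{2}
$$

Let $R_T$ be the Bayes risk for one sample, given its response and conditionally independent observations from $W_1^T,\dots,W_M^T$.

We assume that the learning curves exist and have no jump where (2) evaluates them.

**Assumption B.** For each $m$, there is a continuous map $\Phi_m$ on an open set of channels containing every $V_m^t$ with $m\in A_t$, with the following property. Let $(S^1,\dots,S^k)$ be side information from a fixed channel with finite output, such that the channel $W^j$ of each $S^j$ lies in this open set. Then the empirical law of

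$$
\big(U_i,\ S_i^1,\dots,S_i^k,\ e_i(S^1),\dots,e_i(S^k)\big),\qquad i\le n,
$$

converges weakly in probability to a nonrandom law. Under this law, the $j$th prediction has channel $\Phi_m(W^j)$.

**Theorem 2.** *Let Assumptions A and B hold and let $B_n=o(n\log n)$. Then $\liminf R_n^*(B_n)\ge R_T$, and the algorithm of Theorem 1 has risk at most $R_T+\delta+o(1)$. For classification with a positive label rate, if also $B_n/n\to\infty$, then*

$$
\lim_{n\to\infty}R_n^*(B_n)=R_T .
$$

### 2.4 Relation to early/late fusion

Late fusion corresponds to one round in which all views speak. The same schedule covers methods that compute a representation of each view separately and then fit an arbitrary joint model. By Theorem 1, representations with $o(\log n)$ bits per sample offer no asymptotic advantage over late fusion of predictions.

Further rounds do help. Take classification with two equally likely classes and label rate $\alpha\in(0,1)$, with $n$ a multiple of three. Each of two views splits the samples uniformly at random into batches of three. It records the batch of each sample, and its class after an unknown fair random flip common to that batch.

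Assumption B holds for all channels, by the law of large numbers over batches. If $W$ hides the class with probability $x$ and otherwise reveals it, then $\Phi_m(W)$ hides it with probability $x^2$. When both views speak in every round, (2) becomes $x_t=((1-\alpha)x_{t-1})^2$ with $x_0=1$. For every budget $n\ll B_n\ll n\log n$, the optimal limiting error on unlabeled samples is therefore

$$
\tfrac12x_T^2=\tfrac12(1-\alpha)^{2^{T+2}-4}.
$$

Early fusion in this example costs $O(n\log n)$ bits in one round. It can simulate any number of rounds, so its error tends to zero. Hence the order $n\log n$ in Theorems 1 and 2 is sharp.

### 2.5 Theoretical analysis under the latent factor model

We now take the Gaussian factor model of Ding et al., with views of any dimension. Let $u\sim N(0,I_n)$. An *observation of strength $h$* is $hu+\sqrt h\,z$, with independent noise $z\sim N(0,I_n)$. After rescaling, the response $y$ is an observation of strength $h_0>0$, its signal-to-noise ratio. The views are

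$$
X_m=u\,a_m^{\sf T}+E_m,\qquad \text{rows of }E_m\text{ i.i.d. }N(0,\Sigma_m).
$$

The pairs $(a_m,\Sigma_m)$ are independent of $u$ and of each other. Their priors are arbitrary and may depend on $n$, subject to $a_m^{\sf T}\Sigma_m^{-1}a_m\le\Lambda$ for a constant $\Lambda$. The risk of an estimate $\hat u$ is ${\rm E}\|\hat u-u\|^2/n$. Up to a constant factor, this is the excess error in predicting new responses for the same samples.

Let $f_m(S)={\rm E}[u\mid X_m,S]$ for an observation $S$. Call $h$ *regular* for view $m$ if $\|f_m(S)-u\|^2/n$ converges in probability to a constant $v_m(h)$ whenever the strength of $S$ tends to $h$. Necessarily $v_m(h)\ge(1+h+\Lambda)^{-1}$.

If the error converges in probability to a constant at a dense set of fixed strengths, then all but countably many strengths are regular, by monotonicity and Pythagoras' theorem. For i.i.d. loadings and white noise, formulas for the limiting mean error are given by Behne and Reeves (2021).

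Start from $\tau_m^0=0$ and put $\tau_m^t=\tau_m^{t-1}$ for $m\notin A_t$. For $m\in A_t$ put

$$
h_m^t=h_0+\sum_{l\ne m}\tau_l^{t-1},\qquad \tau_m^t=\frac1{v_m(h_m^t)}-1-h_m^t. \tag{3}
$$

The corresponding algorithm starts from $g_m=0$ and updates

$$
y_m^*=y+\sum_{l\ne m}g_l,\qquad g_m\leftarrow \frac{f_m(y_m^*)}{v_m(h_m^t)}-y_m^*, \tag{4}
$$

where $f_m$ is the fit for strength $h_m^t$. Its output is $(y+\sum_m g_m)/(1+h_0+\sum_m\tau_m^T)$.

**Theorem 3.** *Suppose that $h_m^t$ is regular for view $m$ whenever $m\in A_t$. Every modular procedure that sends $o(n^2)$ bits satisfies*

$$
\liminf_{n\to\infty}\frac1n{\rm E}\|\hat u-u\|^2\ \ge\ \frac{1}{1+h_0+\sum_m\tau_m^T},
$$

*even if it is given extra observations of strength $o(1)$. With such observations, for any $b_n\to\infty$, a smoothed and rounded version of (4) attains the bound using at most $nb_n$ bits.*

Thus one fitted value per sample is as useful as any representation with $o(n)$ bits per sample. When the dimensions are proportional to $n$, the raw data themselves contain only of order $n^2$ numbers.

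**Remark B.** As in Ding et al., each learner in (4) receives a linear pseudo-response. The other views enter it with a positive sign, which in their update corresponds to an agreement weight $\rho>1$. Unlike their update, (4) subtracts each learner's input from its rescaled fit.

### 2.6 Relation to existing approaches

Conditional independence of views is the classical assumption of *co-training* (Blum and Mitchell, 1998). Repeated announcement of posteriors is the *agreement protocol* studied by Geanakoplos and Polemarchakis (1982) and Aaronson (2005). Frongillo et al. (2023) and Collina et al. (2025) give conditions under which agreement reaches the accuracy of pooled information. We impose no such condition, and compare agreement with all other ways of communicating.

Recursion (2) has the form of *density evolution* for turbo codes (Berrou et al., 1993; Richardson and Urbanke, 2008). Update (4) has the form of *vector approximate message passing* (Rangan et al., 2019). Our contribution is that these recursions apply to unspecified views and bound the risk of every modular procedure.

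The closest optimality results we know are those of Celentano et al. (2020) and Montanari and Wu (2022). They show that approximate message passing is optimal, for each fixed number of iterations, among first order methods in specified random matrix models. Our competitors may apply any function to their own view. *Communication lower bounds* in statistics allow this too, but they concern specified models (Braverman et al., 2016; Hadar et al., 2019; Dudeja and Hsu, 2022). Auddy et al. (2026) study the role of interaction in linear regression with partitioned features under privacy constraints.

The proofs borrow three ideas. Lemma 1 is a form of the pinning lemma (Montanari, 2008; Coja-Oghlan et al., 2018). The use of many nearly orthogonal posterior draws is inspired by Subag (2018). Conditioning on past messages and using the remaining symmetry follows Bolthausen (2014).

## 3 Discussion

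For conditionally independent views, the modular design of cooperative learning loses nothing asymptotically by restricting its messages to predictions, over a wide range of communication budgets. Its best accuracy can be computed by studying each view separately.

The results concern Bayes learners with known priors. They do not show that a particular lasso or network, or the original agreement objective, attains the bounds, although the lower bounds apply to any modular fit of such learners. The number of rounds is arbitrary but fixed as $n\to\infty$. We have not proved a corresponding result for an unrestricted number of rounds.

## Appendix A. Comparing two ways of communicating

Logarithms are natural. We often use the following rule for dropping a condition:

$$
I(U;A\mid C,D)\le I(U;A\mid D)\quad\text{if $A$ and $C$ are independent given }(U,D). \tag{5}
$$

It holds because the left side is at most $I(U,C;A\mid D)$, which equals the right side.

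### A.1 Revealing a few classes

Put $\bar H(D)=n^{-1}\sum_iH(U_i\mid D)$. Let $Z_s$ reveal each $U_i$ with probability $s$, using fresh coins. Two such vectors with rates $s$ and $s'$ are equivalent to one with rate at most $s+s'$.

**Lemma 1.** *For any random elements $D,A$ and any $\varepsilon\in(0,1]$:*

*(a) $\bar H(D,A)\ge \bar H(D,Z_\varepsilon)-I(U;A\mid D)/(\varepsilon n)$.*

*(b) For some $s\le\varepsilon$, $\ \sum_{i\ne j}I(U_i;U_j\mid D,Z_s)\le (n\log q)/\varepsilon$.*

*Proof.* Let $f(s)=I(U;Z_s\mid D)$. If each sample is given its own rate, the information is affine in each rate. Differentiating gives

$$
f'(s)=\sum_iH(U_i\mid D,Z_s^{-i}),\qquad f''(s)=-\sum_{i\ne j}I(U_i;U_j\mid D,Z_s^{-ij}),
$$

where superscripts mark omitted coordinates. Since $0\le f'\le n\log q$, some $s\le\varepsilon$ has $-f''(s)\le (n\log q)/\varepsilon$. The sum in (b) equals $-(1-s)^2f''(s)$, which proves (b).

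Concavity of $f$ gives $\varepsilon n\bar H(D,Z_\varepsilon)\le f(\varepsilon)\le\varepsilon n\bar H(D)$. Apply the upper bound to $(D,A)$ and the lower bound to $D$. Then (a) follows from

$$
I(U;Z_\varepsilon\mid D,A)\ge I(U;Z_\varepsilon\mid D)-I(U;A\mid D).\qquad\square
$$

### A.2 A short message adds little to the predictions

The next lemma is the main step. In its application, $G$ contains the predictions made from $X$, so the bracketed term is small.

**Lemma 2.** *Let $G=(G[1],\dots,G[n])$ have entries in a fixed finite alphabet, and let the law of $(U,X,G)$ be permutation invariant. Let $\Pi$ be any discrete random element with $H(\Pi\mid G)=o(n\log n)$. For fixed $\varepsilon\in(0,1/2]$,*

$$
I(U;\Pi\mid G)\le n\Big[H(U_1\mid G[1])-\bar H(X,G,Z_{2\varepsilon})\Big]+\frac2\varepsilon I(U;\Pi\mid X,G)+o(n).
$$

*Proof.* Write $I_0=I(U;\Pi\mid X,G)$. Choose $s$ by Lemma 1(b) for $(X,G,\Pi)$. Put $G^+=(G,Z_s)$ and $D=(X,G^+,\Pi)$, and let $N$ be the alphabet size of $G^+$. By (5), $I(U;\Pi\mid X,G^+)\le I_0$.

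Let $k=\lfloor\log n/(4\log q)\rfloor$. Let $\mathbf U=(U^1,\dots,U^k)$ consist of independent draws from the posterior of $U$ given $D$. Each $(U^j,D)$ has the law of $(U,D)$, so

$$
kH(U\mid G,\Pi)\ge H(\mathbf U\mid G^+,\Pi)\ge H(\mathbf U\mid G^+)-H(\Pi\mid G). \tag{6}
$$

*Step 1: the draws are nearly uniform on their orbit.* Compare $\mathbf U$ with $k$ independent draws from the posterior given only $(X,G^+)$. By data processing, the Kullback–Leibler divergence between the two resulting laws of $(G^+,\mathbf U)$ is at most $kI_0$.

Let $O$ be the orbit of $\mathbf U$ under the sample permutations that fix $G^+$. Under the comparison law, $\mathbf U$ is uniform on $O$ given $(G^+,O)$. The chain rule for divergence therefore gives

$$
H(\mathbf U\mid G^+)\ge H(\mathbf U\mid G^+,O)\ge{\rm E}\log|O|-kI_0 .
$$

The number $|O|$ is a product of multinomial coefficients. Write $\hat H$ for entropy under the empirical distribution of the $n$ coordinates. The usual lower bound for multinomial coefficients yields

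$$
H(\mathbf U\mid G^+)\ge n\sum_{j=1}^k{\rm E}\,\hat H(U^j\mid G^+,U^1,\dots,U^{j-1})-Nq^k\log(n+1)-kI_0. \tag{7}
$$

*Step 2: each empirical entropy is large.* Condition on $D$ and $U^1,\dots,U^{j-1}$. The entries of $G^+,U^1,\dots,U^{j-1}$ split the samples into at most $Nn^{1/4}$ cells.

Let $C_a$ be the covariance matrix of $(\mathbf 1\{U_i=a\})_{i\le n}$ given $D$. By the choice of $s$ and Pinsker's inequality, ${\rm E}\|C_a\|_F^2=O(n)$. The count of class $a$ in a cell $c$ has conditional variance at most $|c|\,\|C_a\|_F$. By Cauchy–Schwarz, the standard deviations of these counts sum over cells to at most $(Nn^{5/4}\|C_a\|_F)^{1/2}$. This has expectation $O(n^{7/8})$.

Thus, on average over cells weighted by size, the class frequencies of $U^j$ in a cell are within $o(1)$ of the mean posterior class probabilities in that cell. Entropy is uniformly continuous and concave on the simplex. Each expectation in (7) is therefore at least $\bar H(D)-o(1)$, uniformly in $j$.

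*Step 3: conclusion.* Lemma 1(a) gives $\bar H(D)\ge\bar H(X,G,Z_{2\varepsilon})-I_0/(\varepsilon n)$. Combine this with (6) and (7), and divide by $k$. Since $H(\Pi\mid G)/k=o(n)$,

$$
H(U\mid G,\Pi)\ge n\bar H(X,G,Z_{2\varepsilon})-(1+1/\varepsilon)I_0-o(n).
$$

Subtract this from $H(U\mid G)\le nH(U_1\mid G[1])$. $\square$

### A.3 Several rounds

A *scheme* is like a modular procedure, except that a message may also depend on $U$ and on fresh coins. Write $\Pi_t$ for $y$ together with the messages through round $t$. Write $\Pi^{t,m}$ for $\Pi_{t-1}$ together with the message of view $m$ in round $t$, if there is one.

A scheme is *fair* if $I(U;\Pi^{t,m}\mid X_m,\Pi_{t-1})=o(n)$ for all $t$ and $m$. Every modular procedure is fair.

**Lemma 3.** *Run a fair scheme $\Pi$ and any scheme $G$ on the same data and schedule, with independent coins. Put $J_t=I(U;\Pi_t\mid G_t)$, so that $J_0=0$. Then*

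*(a) $I(U;\Pi^{t,m}\mid X_m,G^{t,m})\le J_{t-1}+o(n)$.*

*(b) $J_t\le\sum_{m=1}^M I(U;\Pi^{t,m}\mid G^{t,m})$.*

*Proof.* The views remain independent given $U$, $y$ and any initial parts of the two transcripts, with messages in the same round taken in any order. This follows by induction, because each message involves only one view.

(a) By (5) we may replace $G^{t,m}$ with $G_{t-1}$. Expand by the chain rule over the messages in $\Pi^{t,m}$. For a message of view $m$, use (5) to drop the messages of $G$ and the other messages of the same round. Fairness bounds the resulting term by $o(n)$. For a message of another view, use (5) to drop $X_m$. These terms then sum to at most $J_{t-1}$.

(b) Expand $J_t$ over the messages of $\Pi_t$. In each term belonging to view $m$, use (5) to drop the round-$t$ messages of the other views in both schemes. The terms of view $m$ then form part of the chain-rule expansion of $I(U;\Pi^{t,m}\mid G^{t,m})$. $\square$

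The proof does not use finiteness of the classes, so Lemma 3 also holds in the Gaussian model.

Append to the schedule a round $T+1$ for a view with no features. A scheme $G$ is *symmetric* if its messages are $n$-vectors over fixed finite alphabets and its rules commute with sample permutations. Define its *defect* in round $t$ by

$$
\Delta_t(\varepsilon)=\limsup_{n\to\infty}\ \max_{m\in A_t}\Big[H(U_1\mid G^{t,m}[1])-\bar H(X_m,G^{t,m},Z_{2\varepsilon})\Big].
$$

Let $R(G)$ be the Bayes risk when the prediction for sample $i$ uses only $G_{T+1}[i]$.

**Lemma 4.** *Fix $\delta\in(0,1)$ and functions $\varepsilon_t:(0,1)\to(0,1/2]$. There are $\eta_1,\dots,\eta_{T+1}\in(0,\delta]$, depending only on these and on $M$, with the following property. Suppose that $G$ is symmetric and*

$$
\Delta_t(\varepsilon_t(\eta_t))\le\eta_t\qquad\text{for all }t\le T+1. \tag{8}
$$

*Let $\Pi$ be fair, with $H(\Pi_T\mid y)=o(n\log n)$. Then every predictor based on $\Pi_T$ has risk at least $R(G)-\delta-o(1)$.*

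*Proof.* Write $\varepsilon_t=\varepsilon_t(\eta_t)$ and $j_t=\limsup J_t/n$. Lemmas 2 and 3 give

$$
j_t\le M(\eta_t+2j_{t-1}/\varepsilon_t).
$$

By (5), $I(U;\Pi_T\mid G_{T+1})\le J_T$. Lemma 1(a) then gives

$$
\limsup_n\frac1n\sum_iI\big(U_i;G_{T+1},\Pi_T\mid G_{T+1}[i]\big)\le\eta_{T+1}+j_T/\varepsilon_{T+1}.
$$

Choose $\eta_{T+1},\eta_T,\dots,\eta_1$, in that order, so that the right side is at most $\delta^2$. By Pinsker's inequality, the posteriors of $U_i$ given $(G_{T+1},\Pi_T)$ and given $G_{T+1}[i]$ are on average within $\delta+o(1)$ in total variation. The loss lies in $[0,1]$, so the claim follows. $\square$

## Appendix B. Proofs for arbitrary views

### B.1 Proof of Theorem 1

Algorithm 1 is a symmetric scheme $G$. For $\eta\in(0,1)$, put $r=\lceil2\log q/\eta\rceil$ and $\varepsilon=\varepsilon_t(\eta)=\eta/(2r)$.

The function $s\mapsto\bar H(X_m,G_{t-1},Z_s)$ is nonincreasing and takes values in $[0,\log q]$. Hence for some $s\in\{0,2\varepsilon,\dots,2(r-1)\varepsilon\}$ it drops by at most $\eta/2$ between $s$ and $s+2\varepsilon$. Take this $s\le\eta$ as $s_{t,m}$.

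Round using a finite partition of the simplex into convex cells, on each of which entropy varies by at most $\eta/2$. Then

$$
H(U_1\mid G^{t,m}[1])\le\bar H(X_m,G_{t-1},Z_s)+\eta/2\le\bar H(X_m,G_{t-1},Z_{s+2\varepsilon})+\eta .
$$

The message is a function of $(X_m,G_{t-1},Z_s)$, so this gives $\Delta_t(\varepsilon)\le\eta$.

We can thus meet (8) for any $\eta_1,\dots,\eta_{T+1}$. Apply Lemma 4 with $\delta/(MT+1)$ in place of $\delta$, taking for $\Pi$ a nearly optimal modular procedure. The rates sum to at most $\delta$, and the alphabets depend only on $q,M,T,\delta$. $\square$

### B.2 Proof of Theorem 2

We construct a fair symmetric scheme $F$ whose messages are exactly independent across samples. Let $S_m^t$ consist of $y$ and all messages of the other views before round $t$. The message of view $m$ will approximate $\bar e_m^t$, the vector $(e_i(S_m^t))_{i\le n}$ rounded by a finite partition of the simplex.

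For sufficiently fine partitions, we establish three properties by induction on $t$.

1. Given $(U,y,X_m)$, the message histories of the other views are independent across views and samples. Each is drawn from $U_i$ by a channel that does not depend on $n$.
2. The message of view $m$ in round $t$ differs from $\bar e_m^t$ in $o_P(n)$ coordinates.
3. The channel of the history of view $m$ through round $t$ tends to $W_m^t$ as the diameters of all cells tend to zero.

*The limiting law.* By properties 1 and 3 for earlier rounds, Assumption B applies jointly to the vectors $S_m^s$ with $s\le t$ and $m\in A_s$. For finite $n$, the predictions $(e_i(S_m^s))_s$ are independent of $S_m^t[i]$ given $U_i$, because they leave that coordinate out. The side information is nested, so the posterior of $U_i$ given all these predictions is the last of them. Both facts pass to the limiting law.

Choose the round-$t$ partition with boundaries of limiting probability zero. Let $K$ be the limiting conditional law of the new rounded prediction, given the class and the earlier rounded predictions of view $m$.

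*The message.* Draw $\xi'$ with independent coordinates from $K$, using $U$ and the earlier messages of view $m$. Let $\mathcal G$ be the group of sample permutations fixing $(U,F_{t-1})$. Choose uniformly among the elements of $\mathcal G$ that bring $\xi'$ closest to $\bar e_m^t$ in Hamming distance. Send the permuted vector $\xi$.

Given $(U,F_{t-1})$, the view $X_m$ is independent of the other views and has a $\mathcal G$-invariant law. So $\xi$ and $\xi'$ both have $\mathcal G$-invariant conditional laws. They lie in the same orbit, and hence have the same conditional law. This law involves only $U$ and the earlier messages of view $m$, which proves property 1.

The empirical laws of $(U,F_{t-1},\bar e_m^t)$ and $(U,F_{t-1},\xi')$ have the same limit. For the first, use Assumption B, property 2 for earlier rounds and the conditional independence above. For the second, use the law of large numbers. Matching entries within each cell of $(U,F_{t-1})$ leaves $o_P(n)$ disagreements, which proves property 2.

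Under the limiting law, the posterior given the rounded predictions is within one cell diameter of the last unrounded prediction. Continuity of $\Phi_m$ proves property 3.

*Fairness.* By property 2 and Fano's inequality, $H(\xi\mid\bar e_m^t)=o(n)$. Thus $F$ is fair, and $H(F^{t,m}\mid X_m,S_m^t)=o(n)$.

*The defect.* Let $\varepsilon\le1/3$ be small, and let $W'$ be the channel of $(S_m^t,Z_{3\varepsilon})$. By Lemma 1(a) and Assumption B,

$$
\bar H(X_m,F^{t,m},Z_{2\varepsilon})\ge\bar H(X_m,S_m^t,Z_{3\varepsilon})-o(1)=H\big(W'\otimes\Phi_m(W')\big)-o(1).
$$

Now let $\varepsilon$ and the cell diameters tend to zero together. Then $W'\to V_m^t$, and by property 3, $H(U_1\mid F^{t,m}[1])\to H(V_m^t\otimes\Phi_m(V_m^t))$. So for each $\eta$ there is $\varepsilon_t(\eta)$ such that $\Delta_t(\varepsilon_t(\eta))\le\eta$ for all sufficiently fine partitions.

In round $T+1$, send nothing. The pairs $(U_i,F_T[i])$ are i.i.d., so $\Delta_{T+1}(\varepsilon)\le2\varepsilon\log q$. Hence $F$ can be made to satisfy (8), with $R(F)$ arbitrarily close to $R_T$.

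*Conclusion.* Lemma 4 with $G=F$ gives $\liminf R_n^*(B_n)\ge R_T$. Lemma 4 with $G$ equal to Algorithm 1 and $\Pi=F$ gives the upper bound $R_T+\delta+o(1)$.

For classification with label rate $\alpha>0$, run Algorithm 1 at rate $\alpha-\delta$. Its labels and revealed classes together cover each sample with probability at most $\alpha$, so they can be simulated from the available labels. Assumption B persists for small $\delta$, and $R_T$ is continuous in $W_0$. Replacing the simulated response by the actual one in the loss changes the risk by at most $\delta$. Letting $\delta\to0$ proves the last claim. $\square$

## Appendix C. Theoretical analysis under the factor model

### C.1 Preliminaries

Here $Z_s$ is a fresh observation of strength $s$, and $d(D)={\rm E}\|u-{\rm E}[u\mid D]\|^2/n$. Write $a\approx b$ if ${\rm E}\|a-b\|^2=o(n)$. The normalized squared norms of $u$, its observations and its conditional means are bounded in $L^2$. Convergence in probability of their normalized inner products therefore implies convergence in mean.

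We use the identities of Guo et al. (2005) and Payaró and Palomar (2009):

$$
\frac{\partial}{\partial s}I(u;Z_s\mid D)=\frac n2\,d(D,Z_s),\qquad
n\frac{\partial}{\partial s}d(D,Z_s)=-{\rm E}\|{\rm Cov}(u\mid D,Z_s)\|_F^2 .
$$

As in Lemma 1, some $s\le\varepsilon$ has ${\rm E}\|{\rm Cov}(u\mid D,Z_s)\|_F^2\le n/\varepsilon$, and

$$
d(D,A)\ge d(D,Z_\varepsilon)-2I(u;A\mid D)/(\varepsilon n). \tag{9}
$$

If $b$ is a function of $D$ and $z$ is fresh standard Gaussian noise, the formula for the divergence between Gaussians gives

$$
I(u;a+\sqrt\eta\,z\mid D)\le{\rm E}\|a-b\|^2/(2\eta). \tag{10}
$$

**Lemma 5.** *Let $S$ have regular strength $h$, let $I(u;A\mid X_m,S)=o(n)$ and let $s\to0$. Then $d(X_m,S,A,Z_s)\to v_m(h)$ and ${\rm E}[u\mid X_m,S,A,Z_s]\approx f_m(S)$.*

*Proof.* The error is at most $d(X_m,S)$, which tends to $v_m(h)$. For the reverse bound, apply (5) and (9) with $D=(X_m,S,Z_s)$ and $\varepsilon\to0$ slowly, and use regularity. Pythagoras' theorem gives the second claim. $\square$

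### C.2 A scheme with Gaussian messages

For a scheme with vector messages, let $S_m^t$ now be the sum of $y$ and the other views' messages before round $t$.

**Lemma 6.** *There is a fair scheme $F$, commuting with orthogonal transformations of $\mathbb R^n$, such that for $m\in A_t$:*

*(a) The message of view $m$ is an observation of strength $\tau_m^t-\tau_m^{t-1}\ge0$. Its noise is independent of $u$, $F_{t-1}$, the other views and their round-$t$ messages.*

*(b) $I(u;F^{t,m}\mid X_m,S_m^t)=o(n)$.*

*(c) The sum of the messages of view $m$ through round $t$ is $\approx f_m(S_m^t)/v_m(h_m^t)-S_m^t$.*

*Proof.* First, (a) and fairness imply (b). Given $(u,X_m)$, the response and the other views' messages are independent Gaussian observations. Their sum $S_m^t$ is sufficient for them and has strength $h_m^t$. Expand the remaining information over the messages of view $m$. By (5), drop from each term the other views' messages of that round and later rounds. Fairness makes each term $o(n)$.

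Suppose that the scheme has been built through round $t-1$. The argument just given shows that $I(u;F_{t-1}\mid X_m,S_m^t)=o(n)$. Put

$$
P=1+h_0+\sum_l\tau_l^{t-1},\qquad \kappa=\tau_m^t-\tau_m^{t-1},\qquad v=v_m(h_m^t)=\frac1{P+\kappa}.
$$

Let $\Omega$ be the sum of $y$ and all earlier messages, so that ${\rm E}[u\mid F_{t-1}]=\Omega/P$. Let $\hat u={\rm E}[u\mid X_m,F_{t-1}]$. By Lemma 5, $\hat u\approx f_m(S_m^t)$.

Write $\langle a,b\rangle=a^{\sf T}b/n$. Since $\langle u,u\rangle\to1$ and $\langle u-\hat u,u-\hat u\rangle\to v$, we have

$$
\langle\hat u,\hat u\rangle+2\langle\hat u,u-\hat u\rangle\to1-v\quad\text{in }L^1 .
$$

Taking conditional expectations given $(X_m,F_{t-1})$ shows that $\langle\hat u,\hat u\rangle\to1-v$. Hence also $\langle\hat u,u\rangle\to1-v$. For each vector $w$ in $F_{t-1}$, the product $\langle w,u\rangle$ converges in $L^1$ to a constant. Its conditional expectation $\langle w,\hat u\rangle$ has the same limit.

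Define

$$
\xi=\hat u/v-\Omega-\kappa u=(\hat u-u)/v+(Pu-\Omega).
$$

These limits, together with $\langle\Omega,u\rangle\to P-1$, give

$$
\langle\xi,u\rangle\to0,\qquad\langle\xi,w\rangle\to0,\qquad\langle\xi,\xi\rangle\to\kappa .
$$

In particular $\kappa\ge0$. If $\kappa=0$, send nothing; (c) holds because $\xi\approx0$.

Suppose that $\kappa>0$. Given $(u,F_{t-1})$, the component of $\xi$ orthogonal to these vectors has a rotation-invariant law and is independent of the other views. Keep its direction, choosing one uniformly if it vanishes. Give it an independent $\chi$-distributed length, and add fresh standard Gaussian noise in the span of $(u,F_{t-1})$. This produces $z^\circ\sim N(0,I_n)$ with the independence required in (a). The vectors $u,F_{t-1}$ have a nonsingular limiting Gram matrix, so $\sqrt\kappa\,z^\circ\approx\xi$.

Send

$$
\omega=\kappa u+\sqrt{\kappa(1-\eta)}\,z^\circ+\sqrt{\kappa\eta}\,z,
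$$

where $z$ is fresh. The sum of the first two terms differs from $\hat u/v-\Omega$ by $o(n)+O(\eta^2n)$ in mean square. If $\eta\to0$ slowly, (10) gives fairness, and $\omega\approx\hat u/v-\Omega$ gives (c). $\square$

### C.3 Proof of Theorem 3: lower bound

Let $\Pi$ be a deterministic modular procedure with $B=o(n^2)$ bits. We show by induction that $J_t=I(u;\Pi_t\mid F_t)=o(n)$. Then (9), with $\varepsilon\to0$ slowly, gives

$$
d(\Pi_T)\ge d(F_T,Z_\varepsilon)-o(1)=\Big(1+h_0+\sum_m\tau_m^T\Big)^{-1}-o(1).
$$

Fix $m\in A_t$, and abbreviate $F=F^{t,m}$, $\Pi=\Pi^{t,m}$ and $v=v_m(h_m^t)$. By Lemma 3, it suffices to deduce $I(u;\Pi\mid F)=o(n)$ from $I(u;\Pi\mid X_m,F)=o(n)$.

Put $k=\lfloor\sqrt B\rfloor+1$ and $\varepsilon=\sqrt{k/n}\to0$. Choose $s\le\varepsilon$ so that $F^+=(F,Z_s)$ and $D=(X_m,F^+,\Pi)$ satisfy ${\rm E}\|{\rm Cov}(u\mid D)\|_F^2\le n/\varepsilon$. Given $F^+$, the vector $u$ is Gaussian. Its mean lies in the span of $F^+$, and its covariance is $v^+I$ with $v^+\to v$. Lemmas 5 and 6(b) give $d(D)\to v$.

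*Step 1: posterior draws are nearly orthogonal.* Let $L$ be the orthogonal complement of the span of $F^+$. It has dimension $n'=n-O(1)$. Take $k$ independent draws from the posterior given $D$, project them onto $L$ and divide by $\sqrt{v^+}$. Let $Y$ be the matrix with these columns. Given $F^+$, each column is standard Gaussian in $L$.

Write column $j$ as $b+r_j$, where $b$ is its mean given $D$. Then ${\rm E}\|b\|^2\le n(v^+-d(D))/v^+=o(n)$. Consequently ${\rm E}\big|\|r_j\|^2-n'\big|=o(n)$. Also ${\rm E}(r_j^{\sf T}r_l)^2=O(n/\varepsilon)$ for $j\ne l$.

Let $\lambda_j$ be the singular values of $r=(r_1,\dots,r_k)$. Bounding the diagonal and off-diagonal parts separately in nuclear norm,

$$
{\rm E}\sum_j(\lambda_j-\sqrt{n'})^2\le{\rm E}\|r^{\sf T}r-n'I\|_*\le o(nk)+O\big(k\sqrt{kn/\varepsilon}\big)=o(nk).
$$

So $r$, and hence $Y$, is within $o(nk)$ in mean square of a matrix with orthogonal columns of length $\sqrt{n'}$. The nearest such matrix to $Y$ is $\sqrt{n'}\,Q$, where $Q=Y(Y^{\sf T}Y)^{-1/2}$. Here $Y$ has full column rank almost surely, since $I(u;D)<\infty$ implies that the posterior has a density.

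Let $N$ be an independent $n'\times k$ standard Gaussian matrix, and put $\Gamma=Q(N^{\sf T}N)^{1/2}$. Then

$$
{\rm E}\|\Gamma-\sqrt{n'}\,Q\|_F^2\le{\rm E}\|N^{\sf T}N-n'I\|_F^2/n'=k(k+1).
$$

It follows that ${\rm E}\|\Gamma-Y\|_F^2=o(nk)$.

*Step 2: the message barely moves the posterior.* Suppose instead that the draws came from the posterior given $(X_m,F^+)$. Given $F^+$, rotation invariance would make $Q$ uniform, and $\Gamma$ would have the standard Gaussian law $\gamma$ on $L^k$. By data processing, the chain rule and (5),

$$
{\rm E}\,{\rm KL}\big({\rm law}(\Gamma\mid F^+,\Pi)\,\|\,\gamma\big)\le k\,I(u;\Pi\mid X_m,F^+)+H(\Pi\mid y)=o(nk).
$$

Talagrand's (1996) inequality states that $\mathcal W_2^2(\nu,\gamma)\le2\,{\rm KL}(\nu\|\gamma)$, where $\mathcal W_2$ is the quadratic Wasserstein distance. With Step 1, it gives ${\rm E}\,\mathcal W_2^2({\rm law}(Y\mid F^+,\Pi),\gamma)=o(nk)$.

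Restrict an optimal coupling to single columns, which all have the same conditional law. The $O(1)$ directions outside $L$ contribute $O(1)$. We obtain

$$
{\rm E}\,\mathcal W_2^2\big({\rm law}(u\mid F^+,\Pi),\ {\rm law}(u\mid F^+)\big)=o(n).
$$

*Step 3: return to information.* Fix $\eta>0$ and let $\tilde u=u+\sqrt\eta\,z$, with $z$ fresh. By joint convexity of divergence, adding this noise to two laws leaves a divergence of at most $\mathcal W_2^2/(2\eta)$. Hence $I(\tilde u;\Pi\mid F^+)=o(n)$.

Since $\Pi$ is a function of $y$ and the views, fairness of $F$ and (5) give

$$
I(u;\Pi\mid F^+,\tilde u)\le I(u;y,X_1,\dots,X_M\mid\tilde u)+o(n)\le\tfrac12n\eta(h_0+M\Lambda)+o(n).
$$

For the last inequality, reveal all the pairs $(a_m,\Sigma_m)$. The data then amount to one observation of strength at most $h_0+M\Lambda$.

Finally,

$$
I(u;\Pi\mid F)\le\varepsilon n/2+I(\tilde u;\Pi\mid F^+)+I(u;\Pi\mid F^+,\tilde u).
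$$

Letting $n\to\infty$ and then $\eta\to0$ completes the induction.

Extra observations of vanishing strength amount to replacing $h_0$ by $h_0+o(1)$ and adding independent randomness. By the definition of regularity, this changes none of the limits above. $\square$

### C.4 Proof of Theorem 3: attaining the bound

Run the algorithm alongside $F$, with independent coins. We show by induction that each $g_m$ is $\approx$ the sum of the messages of view $m$ in $F$. The output is then $\approx{\rm E}[u\mid F_T]$, which attains the bound.

In round $t$, the induction hypothesis gives $y_m^*\approx S$, where $S=S_m^t$. In (4), replace $f_m(y_m^*)$ by

$$
\tilde f={\rm E}[u\mid X_m,w,Z_\varepsilon],\qquad w=y_m^*+\sqrt\eta\,z,
$$

computed under the actual law of the algorithm. Let $S'=S+\sqrt\eta\,z+\sqrt\eta\,z'$, with $z$ and $z'$ fresh. Up to scaling, $S'$ is an observation whose strength tends to $h_m^t$ as $\eta\to0$.

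If $\eta\to0$ slowly, (10) gives both

$$
I(u;w\mid X_m,S)=o(n)\qquad\text{and}\qquad I(u;S'\mid X_m,w)=o(n).
$$

Let $\varepsilon\to0$ slowly. By the second bound, (9) and regularity,

$$
d(X_m,w,Z_\varepsilon)\le d(X_m,S')+o(1)=v_m(h_m^t)+o(1).
$$

By the first bound and Lemma 5, the posterior mean given $(X_m,S,w,Z_\varepsilon)$ has limiting error $v_m(h_m^t)$ and is $\approx f_m(S)$. Pythagoras' theorem now gives $\tilde f\approx f_m(S)$. Lemma 6(c) then gives the claim for the updated $g_m$.

It remains to round. Each $g_m$ is $\approx$ a vector with i.i.d. Gaussian coordinates of fixed variance. Round it to a grid with at most $2^{\lfloor b_n/(MT)\rfloor}$ points, whose range tends to infinity and whose mesh tends to zero. This changes $g_m$ by $o(n)$ in mean square, so the induction continues, and at most $nb_n$ bits are sent. $\square$
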